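# A Near-Linear Time Approximation Scheme for Mixed-Size Legalization with Padding, Area Weights and Bounded Aspect Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast exact algorithms for Placement Legalization take the row of each cell and the ordering within each row as given. We present an approximation scheme that makes these decisions for a whole chip. It applies to $n$ movable cells of arbitrary sizes on a rectangular chip with $L$ rows and no blockages. Cells and chip must have bounded aspect ratios, and the squared or linear movement of each cell must be weighted by its area, up to a constant factor. For fixed $\varepsilon>0$, the scheme finds a legal placement in time $\mathcal O(n\log^2(nL))$. Its cost is at most $1+\varepsilon$ times that of the best placement in which every cell is padded by $\varepsilon$ times its size, provided that one exists. Unweighted movement is covered if the cell sizes differ by a bounded factor. For arbitrary sizes, we show that the weights cannot be lowered to $(\text{area})^\lambda$ with $0\le\lambda<1$: with a padding of one percent, a ratio of $n^c$ is then NP-hard to achieve for every $c<1-\lambda$.

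## 1 Introduction

Global Placement distributes the cells of a chip so that the wiring is short and the cell density is roughly bounded, but it leaves overlaps. Legalization has to remove them while moving the cells as little as possible. This involves three decisions: the rows that each cell occupies, the left-to-right ordering within each row, and the horizontal coordinates.

Only the last decision is well understood. For one row, the Clumping Algorithm of Kahng, Tucker and Zelikovsky [19] finds optimum coordinates. Hougardy, Neuwohner and Schorr [16] solve the problem in time $\mathcal O(n\log n)$ for two rows with cells of single- and double-row height. For linear movement, min-cost flows handle any number of rows [22]. Rows and orderings, in contrast, are chosen greedily [13, 24], by flow computations [6], by local insertion [8], or are taken over from Global Placement [7]. The experiments in [16], for example, place all cells of more than double-row height greedily, and the authors name this as a possible reason for their weaker results on some benchmarks. We are not aware of a published approximation guarantee for the full problem with cells of different sizes, nor for the related problem of node overlap removal in graph drawing [10].

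Any such guarantee needs a relaxation. It is strongly NP-hard to decide whether given squares fit into a square chip at all [21], and minimizing their movement is strongly NP-hard even in the unbounded plane [15]. We use *padding*: the algorithm places the true cells, but it is compared with placements that keep a margin of $\varepsilon$ times the cell size around each cell. This corresponds to the shrinking model for geometric independent sets [1, 23] and, in one dimension, to speed augmentation in non-preemptive scheduling [3, 17].

In this paper, we show that with this relaxation, all three decisions can be made almost optimally in near-linear time. We assume that there are no blockages, that cells and chip have bounded aspect ratios, and that weights are proportional to areas up to a constant factor. For cells of bounded size ratio, this includes the unweighted quadratic objective of [16]. If a padded placement exists, our algorithm returns a legal placement of at most $1+\varepsilon$ times the optimum padded cost (Theorem 4.4). Its maximum movement is also within a constant factor of the smallest maximum movement of a padded placement. We impose no bound on cell heights, on the ratio between cell sizes, on the movement, or on the density of the Global Placement. The weights, however, matter. If they grow like a smaller power of the area, a polynomial ratio is already NP-hard to achieve for a padding of one percent (Theorem 5.1).

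Our main tool concerns the bin overflow that global placers monitor. We sum it over all bin sizes, weighted by the squared (or linear) side length of the bin. Up to constant factors and a small change of padding, this sum equals the area-weighted movement that Legalization requires, unless it is of the order of the cost of moving the entire chip (Theorem 3.3). It can therefore replace the disjointness constraints as a penalty term, and the penalized problem turns out to be local.

Several ingredients are standard. Sums over a quadtree are used to estimate transportation costs [18], and SimPL [20] resolves overfull bins within enlarged regions. We also use shelf packing [9], the choice of a sparse size class known from bin packing [4], and the shifting technique [2, 14].

Section 2 defines the problem and collects geometric facts. Section 3 relates overflow to movement, and Section 4 derives the approximation scheme. Section 5 proves the hardness result.

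## 2 Preliminaries

This section provides the notation and the elementary tools.

- Section 2.1 defines the problem and our assumptions.
- Section 2.2 quantifies the free space that padding provides.
- Section 2.3 shows how to fill free space with small cells.

### 2.1 The Legalization Problem

**Definition 2.1 (Legalization Problem).**

*Instance:*
- a chip $[0,L]^2$ with $L\ge2$ rows of height $1$,
- cells $1,\dots,n$ with widths $w_i\in\mathbb R_{>0}$ and heights $h_i\in\mathbb N$, where a cell of even height may prescribe the parity of its bottom row (power-rail alignment),
- targets $t_i\in[0,L]^2$, weights $\omega_i,\omega_i'>0$ and an exponent $p\in\{1,2\}$.

*Task:* Choose lower left corners $x_i\in\mathbb R\times\mathbb Z$ with the prescribed parities such that the cells lie in the chip and have disjoint interiors. Minimize $\sum_i f_i(x_i)$, where
$$f_i(u):=\omega_i|u_1-t_{i,1}|^p+\omega_i'|u_2-t_{i,2}|^p .$$

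A *position* of cell $i$ is a point of $\mathbb R\times\mathbb Z$ with the prescribed parity, if any. A *placement* assigns a position to each cell and may contain overlaps. We write $\|\cdot\|$ for the maximum norm, in which all distances are measured, and $|\cdot|$ for length or area. All squares are axis-parallel.

The *size* of cell $i$ is $s_i:=\max\{w_i,h_i\}\ge1$. For $0\le\alpha\le1$, its *$\alpha$-rectangle* at position $u$ is the open set
$$R_i^\alpha(u):=\big(u_1-\alpha s_i,\ u_1+w_i+\alpha s_i\big)\times\big(u_2-\lfloor\alpha s_i\rfloor,\ u_2+h_i+\lfloor\alpha s_i\rfloor\big).$$
Its sides have length at most $3s_i$. Cells of size less than $1/\alpha$ are padded only horizontally. A placement is *$\alpha$-legal* if its $\alpha$-rectangles are pairwise disjoint and lie in the chip, and *legal* if it is $0$-legal. The minimum cost of an $\alpha$-legal placement is $\mathrm{OPT}_\alpha$.

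For $A\ge 1$, an instance is *$A$-regular* if all cells satisfy
$$\min\{w_i,h_i\}\ge s_i/A\qquad\text{and}\qquad s_i^2/A\le\omega_i,\omega_i'\le As_i^2 .$$
Until the end of Section 4, $A$ is a constant and the instance is $A$-regular. The map $v\mapsto f_i(t_i+v)^{1/p}$ is a norm, and
$$s_i^2\|v\|^p/A\le f_i(t_i+v)\le 2As_i^2\|v\|^p. \tag{1}$$
For two placements of the same cells, we put $M(x,y):=\sum_i s_i^2\|x_i-y_i\|^p$. Constants may depend on $A$ and on padding and accuracy parameters. Arithmetic operations, including rounding down, take unit time.

*Remark.* Multiplying all weights by a common factor does not change the problem, so unit weights are covered if the sizes differ by a bounded factor. A rectangular chip of bounded aspect ratio becomes a square when the horizontal axis is rescaled. This changes $A$ and the padding by constant factors.

### 2.2 The effect of padding

**Lemma 2.2.** *Let $0\le\alpha<\beta\le1$ and $\tau:=(\beta-\alpha)/6$.*

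*(a) If an open square $W$ of side at least $1/\tau$ is not contained in $R_i^\beta(u)$, then $|R_i^\alpha(u)\cap W|\le(1-\tau)\,|R_i^\beta(u)\cap W|$.*

*(b) If $R_i^\alpha(u)$ meets $R_j^\alpha(v)$ and $s_j\le s_i$, then $|R_i^\beta(u)\cap R_j^\beta(v)|\ge(\beta-\alpha)^2s_j^2$.*

*(c) Let $x$ be a $\beta$-legal placement of some cells and $Q$ a square of side $\ell$. If $y$ is a placement of these cells with $\|y_i-x_i\|\le\tau\ell/4$ for all $i$, then $\sum_i|R_i^\alpha(y_i)\cap Q|\le|Q|$.*

*Proof.* (a) Suppose that an open interval $I'$ extends $I$ by at least $\tau|I'|$ at both ends. An open interval $Z\not\subseteq I'$ that meets $I$ contains one of the two extensions. Hence
$$|I\cap Z|\le(1-\tau)|I'\cap Z|\qquad\text{whenever } Z\not\subseteq I'. \tag{2}$$
The horizontal projections of the two rectangles satisfy the hypothesis on $I$ and $I'$. If $s_i<1/(3\tau)$, then $R_i^\beta(u)$ is narrower than $W$, and we apply (2) horizontally. Otherwise, the vertical extension is at least $6\tau s_i-1\ge3\tau s_i$. We can then apply (2) in whichever direction containment fails.

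(b) The horizontal overlap grows by at least $(\beta-\alpha)s_j$. The vertical overlap is a positive integer to begin with and grows by at least $(\beta-\alpha)s_j-1$.

(c) Let $W$ be the open square of side $(1+\tau/2)\ell$ concentric with $Q$. Then $|R_i^\alpha(y_i)\cap Q|\le|R_i^\alpha(x_i)\cap W|$. If some $R_i^\beta(x_i)$ contains $W$, only cell $i$ contributes, and we are done. Otherwise, for $\ell\ge1/\tau$, part (a) bounds the sum by $(1-\tau)(1+\tau/2)^2\ell^2\le\ell^2$. For $\ell<1/\tau$, no cell changes its rows. The same argument then works on each horizontal line, with (2) in place of (a). ∎

### 2.3 Packing small cells

The next lemma is the shelf packing of [9], adapted to rows.

**Lemma 2.3.** *Consider $N$ disjoint squares of side $g$ and cells of size at most $s$ whose $\alpha$-rectangles have total area at most $N(g^2-33sg)$. Then the cells can be placed such that their $\alpha$-rectangles are disjoint and lie in the squares. Apart from sorting, this takes linear time.*

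*Proof.* Put $u:=3s$. We may assume that there is a cell, so $g>11u$. Greedily form groups of area at most $g^2-10ug$. Each group except the last has area more than $g^2-11ug$, so there are at most $N$ groups.

We pack each group into one square. Split it into three classes, according to whether the bottom of the $\alpha$-rectangle must be even, must be odd, or is unrestricted. Sort each class by decreasing height and fill shelves of width $g$ in this order. Every shelf except the last is filled to a width of more than $g-u$, with rectangles at least as high as the next shelf. A class of area $a$ thus needs height at most $u+a/(g-u)$.

All shelves have integer heights, and in the first two classes these heights are even. A gap of less than $2$ below each class therefore ensures correct alignment. The total height is at most $3(u+2)+(g^2-10ug)/(g-u)\le g$. ∎

**Lemma 2.4.** *Let $0\le\alpha<\beta\le1$ and $\delta\le((\beta-\alpha)/200)^2$. Let cell $i$ be at position $u$, and let $G$ be a set of cells with $\sum_{j\in G}s_j^2\le\delta s_i^2$. For each $j\in G$, let $q_j$ be a point on the boundary of $R_i^\alpha(u)$. Then the cells of $G$ can be placed with disjoint $\alpha$-rectangles inside $R_i^\beta(u)\setminus R_i^\alpha(u)$, with cell $j$ within distance $(\beta-\alpha)s_i$ of $q_j$.*

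*Proof.* Assume $G\ne\emptyset$. Put $g:=(\beta-\alpha)s_i/3$ and $s:=\sqrt\delta s_i$, so that $1\le s\le3g/200$. Tile the plane with squares of side $g$. Assign $j$ to a tile outside $R_i^\alpha(u)$ all of whose points are within distance $2g$ of $q_j$. This tile lies in $R_i^\beta(u)$, since $2g<3g-1$. As $9s^2\le g^2-33sg$, Lemma 2.3 shows that every tile can hold all cells assigned to it. ∎

## 3 The Overflow of a Placement

This section

- defines the overflow of a placement across all bin sizes,
- shows that overlaps can be removed inside a few disjoint windows, except for tiny cells lying on large ones, and
- concludes that overflow and required movement bound each other.

**Definition 3.1 (Overflow).** The *bins* are $[0,L)^2$ and the half-open squares obtained from it by repeated quartering. Let $\ell(Q)$ denote the side of a bin $Q$. For a placement $y$ and a padding $\alpha$, the *load* of $Q$ is $\mu(Q):=\sum_i|R_i^\alpha(y_i)\cap Q|$ and its *overflow* is $\max\{0,\mu(Q)-|Q|\}$. We set
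$$E_\alpha(y):=\sum_Q\ell(Q)^p\max\{0,\mu(Q)-|Q|\}.$$
A bin with positive overflow is *overfull*. The largest side of an overfull bin is $\hat\ell_\alpha(y)$, which is $0$ if there is none.

The bins of one side length form a *level*. We often use that a cell contributes at most $9s_i^2$ to the loads of one level, and that the sum of $\ell^p$ over all levels with $\ell\le\ell_0$ is at most $2\ell_0^p$.

**Lemma 3.2.** *Let $0\le\alpha<\beta\le1$ and $\delta>0$. There are a constant $C$ and an $\mathcal O(n\log^2(nL))$-time algorithm with the following property. Given a placement $y$ whose $\beta$-rectangles lie in the chip, it either correctly reports that $E_\beta(y)>L^{p+2}/C$, or it computes*

*(a) a set $P$ of cells, the passengers, and for each $j\in P$ a host $\pi(j)\notin P$ whose $\beta$-rectangle meets that of $j$, such that*
$$\sum_{j:\pi(j)=i}s_j^2\le\delta s_i^2\ \text{ for all } i\qquad\text{and}\qquad\sum_{j\in P}s_j^2s_{\pi(j)}^p\le CE_\beta(y);$$

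*(b) a set $\mathcal W$ of disjoint bins of side at least $1$, the windows, with $\sum_{W\in\mathcal W}\ell(W)^{p+2}\le CE_\beta(y)$;*

*(c) an $\alpha$-legal placement $x$ of the cells outside $P$ such that whenever $x_i\ne y_i$, some window contains both $y_i$ and $R_i^\alpha(x_i)$.*

*The sizes of the hosts and the sides of the windows are at most $C\hat\ell_\beta(y)$.*

*Proof.* Put $\alpha':=(\alpha+\beta)/2$ and $\tau:=(\beta-\alpha)/12$. We may assume $\delta\le\tau^2$. Let $\theta:=\delta\tau^2$. Rectangles are taken at their positions in $y$, and loads refer to the padding $\beta$.

A cell $i$ is *listed* in a bin $Q$ if $R_i^\beta$ meets $Q$ and $\ell(Q)\ge\theta s_i$. A bin is *heavy* if some cell is listed in it and its load exceeds $(1+\theta)|Q|$. A cell is *hot* if it is listed in a heavy bin, and *cold* otherwise.

*Passengers.* For a cold cell $i$, let $G_i$ consist of the cells $j\ne i$ with $s_j\le s_i$ and $R_j^{\alpha'}\cap R_i^{\alpha'}\ne\emptyset$. Call the level with side in $[\theta s_i,2\theta s_i)$ the *level of $i$*. Let $U$ be the union of its bins that meet $R_i^\beta$. Then $|U|\le11s_i^2$ and $|U|-|R_i^\beta|\le25\theta s_i^2$. None of these bins is heavy, so
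$$\sum_{j\ne i}|R_j^\beta\cap R_i^\beta|\le(1+\theta)|U|-|R_i^\beta|\le36\theta s_i^2 .$$
By Lemma 2.2(b), each $j\in G_i$ contributes at least $36\tau^2s_j^2$. Hence $\sum_{j\in G_i}s_j^2\le\delta s_i^2$. In particular, $1\le s_j\le\tau s_i$ for all $j\in G_i$.

Process the cells by decreasing size. Whenever a cold cell $i$ is not a passenger, make it the host of all cells in $G_i$ that have no host yet. Let $J$ be the set of non-passengers. By construction,

$$\text{if } i\in J \text{ is cold, then } G_i\cap J=\emptyset. \tag{3}$$

So the cold cells of $J$ have disjoint $\alpha'$-rectangles.

Let $j$ have host $i$, and let $Q$ be a bin on the level of $i$ that meets $R_j^0$. All points of $Q$ are within distance $3s_j+2\theta s_i\le4\tau s_i$ of $R_i^{\alpha'}$. The rectangle $R_i^\beta$ extends $R_i^{\alpha'}$ by at least $6\tau s_i-1\ge5\tau s_i$, so it contains $Q$. The overflow of $Q$ is therefore at least the total area of passengers in $Q$. Summing over these bins gives
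$$\sum_{j\in P}w_jh_j(\theta s_{\pi(j)})^p\le E_\beta(y),$$
which proves (a). As $Q$ is overfull, we also get $\theta s_i\le\hat\ell_\beta(y)$.

*Windows.* Put $\kappa:=\tau/132$. Choose an integer $k$ such that $20\cdot2^{-k}$ and $315A/(\kappa^2k)$ are at most $\tau/4$. Let $T\ge4^k/(\kappa\theta)$ be a power of two.

A heavy bin $Q$ contributes more than $\theta\ell(Q)^{p+2}$ to $E_\beta(y)$. If one has side greater than $L/T$, we report that the overflow is large. Otherwise, for each heavy bin $Q$, mark the at most nine bins of side $T\ell(Q)$ at distance less than $T\ell(Q)$ from $Q$. The windows are the inclusion-wise maximal marked bins. This gives (b) and the bound on their sides.

If a heavy bin $Q$ has distance less than $T\ell(Q)$ from a window $W$, then $\ell(W)\ge T\ell(Q)$. Otherwise, $W$ would lie in a larger marked bin. This has two consequences.

1. No bin of side at least $4^{-k}\ell(W)$ at distance $0$ from $W$ is heavy.
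2. If $i$ is hot and $R_i^\beta$ meets $W$, then $s_i\le\kappa4^{-k}\ell(W)$. Indeed, a heavy bin $Q$ in which $i$ is listed has distance at most $3s_i<T\ell(Q)$ from $W$, so $\ell(W)\ge T\theta s_i$.

The same distance bound shows that the position of every hot cell lies in a marked bin, and thus in a window.

*Choosing a grid.* Fix a window $W$ of side $\ell$. Let $O$ be the set of cold cells in $J$ whose $\alpha$-rectangles meet $W$, and put $u_i:=\min\{s_i,\ell\}$. These rectangles are disjoint, and each covers an area of at least $u_i^2/A$ in the concentric square of side $3\ell$. Hence $\sum_{i\in O}u_i^2\le9A\ell^2$.

For $g\in\{2^{-k-1}\ell,\dots,2^{-2k}\ell\}$, define
$$\mathrm{loss}(g):=\sum_{i\in O:\ s_i>\kappa g}(12u_ig+8g^2).$$
Cell $i$ contributes only if $g\le u_i/\kappa$, so its contributions over all $g$ sum to at most $35u_i^2/\kappa^2$. We can therefore choose $g$ with $\mathrm{loss}(g)\le315A\ell^2/(\kappa^2k)\le\tau\ell^2/4$.

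Call $i\in O$ an *obstacle* if $s_i>\kappa g$. Call $j\in J$ *small* if $y_j\in W$ and $s_j\le\kappa g$. A bin of side $g$ in $W$ is *free* if it neither touches the boundary of $W$ nor meets the $\alpha$-rectangle of an obstacle. Each side of such a rectangle passes through at most $3u_i/g+2$ of the bins. The total area $F$ of the free bins thus satisfies
$$F\ge\ell^2-4g\ell-\mathrm{loss}(g)-\sum_{i\text{ obstacle}}|R_i^\alpha\cap W|. \tag{4}$$

*Repacking.* Suppose that there is a small cell. Then $\ell\ge1/\kappa\ge1/\tau$. No $R_i^{\alpha'}$ with $i\in J$ contains the interior of $W$: such a cell would be cold by the second consequence, and it would overlap the small cell, contrary to (3). Moreover, the small cell is listed in $W$, and $W$ is not heavy. Lemma 2.2(a), applied to $\alpha$ and $\alpha'$, yields
$$\sum_{i\in J}|R_i^\alpha\cap W|\le(1-\tau)(1+\theta)\ell^2\le(1-3\tau/4)\ell^2 .$$
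Outside $W$, small cells meet at most $8\ell/g$ bins of side $g$, all of which touch $W$. Each has load at most $2g^2$ by the first consequence. Together with (4), we obtain
$$\sum_{j\text{ small}}|R_j^\alpha|\le F-\tfrac34\tau\ell^2+20g\ell+\mathrm{loss}(g)\le F-\tfrac14\tau\ell^2\le(1-33\kappa)F .$$
By Lemma 2.3 with $s=\kappa g$, the small cells can be repacked into the free bins. We do this in every window and leave the other cells of $J$ in place.

Every hot cell of $J$ is small in the window containing its position. The cells left in place are therefore cold, and they are disjoint by (3). Such a cell cannot meet a free bin of a window $W$. If its size exceeded $\kappa g$, it would be an obstacle. Otherwise, its position would lie in $W$, and it would be small. This proves (c).

*Running time.* A cell is listed in $\mathcal O(1)$ bins on each of $\mathcal O(\log L)$ levels, so the lists have total length $N=\mathcal O(n\log L)$. The load of $[0,a]\times[0,b]$ is a signed sum of the terms $\max\{0,a-c_1\}\max\{0,b-c_2\}$ over the $4n$ rectangle corners $c$. A plane sweep with a prefix-sum tree thus computes the loads of $\mathcal O(N)$ bins in time $\mathcal O(N\log N)$.

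The set $G_i$ is found in the lists on the level of $i$. Each list is scanned $\mathcal O(1)$ times, because the cold cells of $J$ are disjoint and have bounded aspect ratios. For the same reason, only $\mathcal O(1)$ of these cells meet a bin without being listed in it. The bins with nonempty lists and their neighbors form a tree of size $\mathcal O(N)$ that contains all marked bins. One top-down traversal therefore yields the windows and their sets $O$. Finally, the grid of each window has constant size. ∎

Placing the passengers into the margins of their hosts gives the main result of this section.

**Theorem 3.3.** *For all $A$ and $0\le\alpha<\beta\le1$, there is a constant $C$ such that the following holds for every placement $y$ of an $A$-regular instance.*

*(a) Every $\beta$-legal placement $x$ satisfies $E_\alpha(y)\le CM(x,y)$ and $\hat\ell_\alpha(y)\le C\max_i\|x_i-y_i\|$.*

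*(b) Suppose that the $\beta$-rectangles of $y$ lie in the chip and $E_\beta(y)\le L^{p+2}/C$. Then an $\alpha$-legal placement $x$ with $M(x,y)\le CE_\beta(y)$ and $\max_i\|x_i-y_i\|\le C\hat\ell_\beta(y)$ can be computed in time $\mathcal O(n\log^2(nL))$.*

*Proof.* (a) Let $d_i:=\|x_i-y_i\|$ and $\tau:=(\beta-\alpha)/6$. By Lemma 2.2(c), the overflow of a bin of side $\ell$ is at most the load that it receives from cells with $d_i>\tau\ell/4$. This proves the second inequality. Summing over all bins gives $E_\alpha(y)\le\sum_i18s_i^2(4d_i/\tau)^p$.

(b) Put $\alpha':=(\alpha+\beta)/2$ and apply Lemma 3.2 with the paddings $\alpha',\beta$ and with $\delta:=((\alpha'-\alpha)/200)^2$. The cells moved within a window $W$ travel at most $\ell(W)$, and their squared sizes sum to at most $A\ell(W)^2$. They contribute $\mathcal O(E_\beta(y))$ to $M(x,y)$ in total.

By Lemma 2.4, the passengers of a host $i$ fit into $R_i^{\alpha'}(x_i)\setminus R_i^\alpha(x_i)$. The result is $\alpha$-legal. Each of these passengers moves by at most $\|x_i-y_i\|+9s_i$, so both bounds follow from Lemma 3.2. ∎

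## 4 Reduction to Local Problems

We now replace the disjointness constraints by a large multiple of the overflow.

- The windows of Lemma 3.2 assign a radius to each cell.
- Lemmas 4.1 and 4.2 show that little is lost if cells move by at most a constant multiple of their radii.
- Lemma 4.3 splits the resulting problem into parts with constantly many bins and solves them.
- Theorem 4.4 states the resulting guarantee.

Fix $0<\varepsilon\le1$ and put $\eta:=\varepsilon/9$. Let $x^*$ be an optimum $\varepsilon$-legal placement, and let $\mathrm{OPT}:=\mathrm{OPT}_\varepsilon$.

We use constants $\xi,\delta,\Lambda,K,\gamma$, fixed in this order. Each is sufficiently small ($\xi,\delta,\gamma$) or large ($\Lambda,K$) in terms of $A$, $\varepsilon$ and its predecessors. In particular, $K$ is a power of two and
$$\xi\le\varepsilon/20,\qquad\delta\le(\xi/200)^2,\qquad\gamma\le1/(4D)\quad\text{for } D:=100K/\xi .$$

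### 4.1 Local placements

A position $u$ of cell $i$ is *admissible* if $R_i^\varepsilon(u)$ lies in the chip. These positions form a product set. Let $z_i$ be an admissible position that is closest to $t_i$ in both coordinates. Every admissible $u$ satisfies
$$f_i(z_i)\le f_i(u)\qquad\text{and}\qquad\|u-z_i\|\le2\|u-t_i\|. \tag{5}$$
Hence $M^*:=M(x^*,z)\le4A\cdot\mathrm{OPT}$, and Theorem 3.3(a) gives $E_{4\xi}(z)=\mathcal O(\mathrm{OPT})$.

Apply Lemma 3.2 to $z$, with the paddings $3\xi,4\xi$ and the constant $\delta$. We obtain passengers $P$, windows $\mathcal W$, and a $3\xi$-legal placement $z'$ of the set $J$ of the remaining cells. If the algorithm reports a large overflow instead, let $P$ be empty, let the whole chip be the only window, and put $z':=x^*$. The placement $z'$ is used only in the analysis. In both cases,
$$\sum_{W\in\mathcal W}\ell(W)^{p+2}=\mathcal O(\mathrm{OPT}). \tag{6}$$

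We set the passengers aside until Section 4.3. Define
$$r(u):=\max\Big(\{0\}\cup\{\ell(W)-\gamma\,\mathrm{dist}(u,W):W\in\mathcal W\}\Big),$$
and call $r_i:=r(z_i)$ the *radius* of $i\in J$. All radii can be computed in time $\mathcal O(n\log^2(nL))$ by looking up $\mathcal O(1)$ bins per cell and level. Lemma 3.2(c) gives the following, which also holds if the chip is the only window:
$$z_i'=z_i\qquad\text{or}\qquad\max\{s_i,\|z_i'-z_i\|\}\le r_i. \tag{7}$$
Let $U_i:=\{u:\|u-z_i\|\le Dr_i\}$. As $r$ is $\gamma$-Lipschitz,
$$\tfrac34r_i\le r(u)\le\tfrac54r_i\qquad\text{for all } u\in U_i. \tag{8}$$

For $1\le k\le K$, a placement $y$ of $J$ is *$k$-local* if all its positions are admissible and every $i\in J$ satisfies
$$y_i=z_i\qquad\text{or}\qquad\max\{\xi s_i,\|y_i-z_i\|\}\le kr_i .$$
Only the *active* cells, those with $\xi s_i\le Kr_i$, can move in such a placement. From now on, loads and overflows refer to the cells in $J$ and the padding $2\xi$. Our objective is
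$$\Phi(y):=\sum_{i\in J}f_i(y_i)+\Lambda E_{2\xi}(y).$$

**Lemma 4.1.** *If $Q$ is overfull in a $k$-local placement $y$, then $\ell(Q)\le64k\,r(u)/\xi$ for all $u\in Q$.*

*Proof.* Apply Lemma 2.2(c) to $z'$ and the cells whose $2\xi$-rectangles meet $Q$ in $y$. One of them satisfies $\|y_i-z_i'\|>\xi\ell(Q)/24$. For this cell, $y_i\ne z_i$ or $z_i'\ne z_i$. By (7) and locality, $s_i\le kr_i/\xi$ and $\|y_i-z_i'\|\le2kr_i$. Thus $\ell(Q)<48kr_i/\xi$. Every $u\in Q$ is within distance $\ell(Q)+3s_i+kr_i\le Dr_i$ of $z_i$, and (8) gives $r_i\le\frac43r(u)$. ∎

**Lemma 4.2.** *Some $K$-local placement $y^*$ satisfies $\Phi(y^*)\le\sum_{i\in J}f_i(x_i^*)+\frac\eta2\mathrm{OPT}$.*

*Proof.* Put $x_i^\circ:=z_i$ if $\|x_i^*-z_i\|\le\xi s_i$, and $x_i^\circ:=x_i^*$ otherwise. Then $R_i^{2\xi}(x_i^\circ)\subseteq R_i^{3\xi}(x_i^*)$, so $x^\circ$ is $2\xi$-legal. The distance $d_i:=\|x_i^\circ-z_i\|$ is either $0$ or greater than $\xi s_i$.

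For $k\in\{2,4,\dots,K\}$, let $J_k:=\{i\in J:d_i>kr_i\}$. Define $y^k$ by placing the cells of $J_k$ at $z_i$ and all others at $x_i^\circ$. This placement is $k$-local, and $f_i(y_i^k)\le f_i(x_i^*)$ by (5).

The cells outside $J_k$ are disjoint, so the overflow of a bin is at most its load from $J_k$. For $i\in J_k$, the function $r$ is at most $r_i+3\gamma s_i\le r_i+3\gamma d_i/\xi$ on $R_i^{2\xi}(z_i)$. Lemma 4.1 therefore implies
$$E_{2\xi}(y^k)\le\sum_{i\in J_k}18s_i^2\Big(\frac{64k}{\xi}\Big(r_i+\frac{3\gamma d_i}{\xi}\Big)\Big)^p\le36\Big(\frac{64}{\xi}\Big)^p\Big(\sum_{i\in J_k}s_i^2(kr_i)^p+\Big(\frac{3K\gamma}{\xi}\Big)^pM^*\Big).$$
For fixed $i$, the terms $(kr_i)^p$ with $kr_i<d_i$ sum to at most $2d_i^p$. Hence some $k$ satisfies
$$\sum_{i\in J_k}s_i^2(kr_i)^p\le2M^*/\log_2K .$$
If $K$ is large and $\gamma$ is small enough, then $\Lambda E_{2\xi}(y^k)\le\frac\eta2\mathrm{OPT}$ for this $k$. We take $y^*:=y^k$. ∎

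### 4.2 Optimizing over local placements

**Lemma 4.3.** *A $K$-local placement $y$ with $\Phi(y)\le\Phi(y^*)+\frac\eta2\mathrm{OPT}$ can be computed in time $\mathcal O(n\log^2(nL))$.*

*Proof.* For active cells, put $b_i:=s_i^2r_i^p$, and let $B$ be the sum of these values. The rectangles $R_i^0(z_i')$ of the active cells are disjoint, have area at least $s_i^2/A$, and lie in $U_i$. By (8) and (6),
$$B\le2A\int_{\mathbb R^2} r^p\le\frac{18A}{\gamma^2}\sum_{W\in\mathcal W}\ell(W)^{p+2}=\mathcal O(\mathrm{OPT}).$$
It thus suffices to make the error an arbitrarily small constant multiple of $B$.

Consider two $K$-local placements that differ only in cell $i$. A bin $Q$ whose overflows differ is overfull in one of them, and it meets the rectangle of $i$ in one of them. It therefore contains a point within distance $4Kr_i/\xi$ of $z_i$. Lemma 4.1 and (8) give $\ell(Q)\le80Kr_i/\xi$, so $Q\subseteq U_i$. On each level, the overflows change by at most $18s_i^2$ in total. We conclude:

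$(\ast)$ *Moving cell $i$ changes the overflow only of bins contained in $U_i$. For every $\ell_0$, the terms of $E_{2\xi}$ with $\ell(Q)\le\ell_0$ change by at most $36s_i^2\ell_0^p$ in total absolute value.*

*Clusters.* Let $m$ be a large integer. We *freeze* some active cells at $z_i$. First, freeze those for which $\lfloor\log_2r_i\rfloor$ lies in a certain residue class modulo $m$. The others fall into blocks of $m-1$ consecutive values of $\lfloor\log_2r_i\rfloor$. Each block has a number $\bar r$ with $2^{-m}\bar r\le r_i\le\bar r$ for all its cells.

For each block, cut the plane into half-open vertical strips of width $2D\bar r$, and freeze the cells of the block whose $z_i$ lies in every $m$-th strip. Do the same with horizontal strips. If we choose the best residue each time, the values $b_i$ of the frozen cells sum to at most $3B/m$. By $(\ast)$ and (5), resetting these cells to $z_i$ increases $\Phi(y^*)$ by $\mathcal O(B/m)$, where the hidden constant does not depend on $m$.

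A *cluster* consists of the unfrozen cells of one block whose $z_i$ lie in the same square between the frozen strips. Suppose that $U_i$ meets $U_j$ for two unfrozen active cells. By (8), their radii differ by a factor of less than $2$, so they belong to the same block. Since $\|z_i-z_j\|\le2D\bar r$, they belong to the same cluster.

*Bins of a cluster.* Let $\rho>0$ be small. Assign to a cluster all bins $Q$ with $Q\subseteq U_i$ and $\ell(Q)\ge\rho r_i$ for one of its cells $i$. Their number is bounded by a constant $q$ that depends on $m$ and $\rho$. No bin is assigned to two clusters, and no cell of one cluster can reach a bin of another.

Drop all unassigned bins from $\Phi$. By $(\ast)$, their total contribution varies by at most $36\Lambda\rho^pB$ as the unfrozen active cells move. The remaining objective is a sum of independent terms, one for each cluster, plus a constant. The loads from frozen and inactive cells are fixed, and we compute them with the plane sweep from Lemma 3.2.

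*Solving a cluster.* Let $\rho'>0$ be small. A placement of some cells of the cluster has a cost and a load vector with at most $q$ entries. Take a balanced binary tree whose leaves are the cells. For a node $v$, let $S_v$ be the sum of $s_i^2$ over the leaves below $v$, and let $S$ be the value at the root. We compute a list of partial placements for each node.

Consider a leaf $i$. The horizontal overlap of its rectangle with a given bin is a trapezoidal function of the horizontal coordinate, with values in $[0,3s_i]$. The same holds vertically. We can therefore cut both coordinate ranges into $\mathcal O(q/\rho')$ intervals on which each overlap varies by at most $\rho's_i/6$. On a product of two such intervals, every load varies by at most $\rho's_i^2$. From each product, we keep the cheapest position allowed in a $K$-local placement, if there is one.

At a node $v$ of height $h\ge1$, form all pairs from the lists of its children. Their load vectors have entries in $[0,9S_v]$. Divide this range into cubes of side $\rho'S_v/h^2$, and keep the cheapest pair in each cube.

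Nodes of equal height have disjoint sets of leaves. By induction, for every allowed placement of the cluster, the root list contains one that costs no more and whose loads differ by at most
$$\rho'S\Big(1+\sum_{h\ge1}h^{-2}\Big)\le3\rho'S .$$
The best entry of the root list is thus optimum up to $3\rho'S\cdot\Lambda q(2D\bar r)^p$. Since $S\bar r^p\le2^{mp}\sum_ib_i$, with the sum taken over the cluster, these errors add up to $\mathcal O(\rho'B)$.

A list at height $h$ has $\mathcal O(h^{2q})$ entries. A cluster of $N$ cells therefore takes time $\sum_h\mathcal O(N2^{-h}h^{4q})=\mathcal O(N)$. Choosing first $m$, then $\rho$ and then $\rho'$ makes the total error as small as required. ∎

### 4.3 Restoring legality

By Lemmas 4.2 and 4.3, the computed placement satisfies
$$\sum_{i\in J}f_i(y_i)+\Lambda E_{2\xi}(y)\le\sum_{i\in J}f_i(x_i^*)+\eta\,\mathrm{OPT}\le2\,\mathrm{OPT}. \tag{9}$$
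Since the cells fit into the chip, $\sum_is_i^2\le AL^2$, and so $\mathrm{OPT}\le2A^2L^{p+2}$. For large $\Lambda$, Theorem 3.3(b) thus applies to $y$ with the paddings $\xi$ and $2\xi$. It yields a $\xi$-legal placement $x$ of $J$ with
$$M(x,y)\le\eta^p\,\mathrm{OPT}/(2A). \tag{10}$$
From (1), (5), (9) and (10), we also get $\sum_{i\in J}s_i^2\|x_i-z_i\|^p\le18A\cdot\mathrm{OPT}$.

*Placing the passengers.* For a passenger $j$ with host $i$, let $q_j$ minimize $f_j$ on the boundary of $R:=R_i^0(z_i)$. Using Lemma 2.4 with the paddings $0$ and $\xi$, we place $j$ in the margin of its host, within distance $\xi s_i$ of $q_j+x_i-z_i$. This extends $x$ to a legal placement of all cells.

*Total cost.* By Lemma 3.2(a), the point $z_j$ is within distance $4\xi s_i+3s_j\le5\xi s_i$ of $R$. We look for a point $u_j$ near the boundary of $R$ with $f_j(u_j)\le f_j(x_j^*)$. There are two cases.

- Suppose that $\|x_i^*-z_i\|\le\varepsilon s_i/4$. The point $x_j^*$ lies outside $R_i^\varepsilon(x_i^*)$, and $1\le s_j\le\varepsilon s_i/4$. So $x_j^*$ has distance at least $\varepsilon s_i/2$ from $R$, which implies $\|x_j^*-z_j\|\ge\varepsilon s_i/4$. The segment from $z_j$ to $x_j^*$ contains a point $u_j$ within distance $5\xi s_i$ of the boundary of $R$. By (5) and convexity, $f_j(u_j)\le f_j(x_j^*)$. We set
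$$e_j:=\|x_i-z_i\|+6\xi s_i\le\|x_i-z_i\|+(24\xi/\varepsilon)\|x_j^*-z_j\|.$$
- Otherwise, take $u_j:=z_j$, which is within distance $s_i$ of the boundary of $R$. We set
$$e_j:=\|x_i-z_i\|+2s_i\le\|x_i-z_i\|+(8/\varepsilon)\|x_i^*-z_i\|.$$

In both cases, the choice of $q_j$, the triangle inequality and (1) give
$$f_j(x_j)^{1/p}\le f_j(x_j^*)^{1/p}+(2As_j^2)^{1/p}e_j .$$
The squared sizes of the passengers of $i$ sum to at most $\delta s_i^2$. Hence, for small $\xi$ and $\delta$,
$$\sum_{j\in P}s_j^2e_j^p\le36\delta A\cdot\mathrm{OPT}+2\big((24\xi/\varepsilon)^p+\delta(8/\varepsilon)^p\big)M^*\le\eta^p\,\mathrm{OPT}/(2A).$$
For $i\in J$, we likewise have $f_i(x_i)^{1/p}\le f_i(y_i)^{1/p}+(2As_i^2)^{1/p}\|x_i-y_i\|$. Minkowski's inequality, (9) and (10) now show
$$\Big(\sum_{i=1}^nf_i(x_i)\Big)^{1/p}\le\big((1+\eta)\mathrm{OPT}\big)^{1/p}+\big(2\eta^p\,\mathrm{OPT}\big)^{1/p}\le(1+\varepsilon/3)\,\mathrm{OPT}^{1/p}.$$
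As $p\le2$ and $\varepsilon\le1$, the cost is at most $(1+\varepsilon)\mathrm{OPT}$.

*Maximum movement.* Suppose that some $\varepsilon$-legal placement keeps every cell within distance $\Delta$ of its target. Then $\|z_i-t_i\|\le\Delta$ for all $i$, and $\hat\ell_{4\xi}(z)=\mathcal O(\Delta)$ by Theorem 3.3(a). So all hosts and windows have size $\mathcal O(\Delta)$. This remains true if a large overflow was reported, because then
$$L^{p+2}/C<E_{4\xi}(z)\le18AL^2\,\hat\ell_{4\xi}(z)^p .$$
Hence $r=\mathcal O(\Delta)$ everywhere. This bounds $\|y_i-z_i\|$ and, by Lemma 4.1, also $\hat\ell_{2\xi}(y)$. Theorem 3.3(b) then gives $\|x_i-y_i\|=\mathcal O(\Delta)$ for $i\in J$. Finally, a passenger $j$ with host $i$ satisfies $\|x_j-z_j\|\le\|x_i-z_i\|+\mathcal O(s_i)=\mathcal O(\Delta)$.

Every step takes time $\mathcal O(n\log^2(nL))$, so we have proved our main result.

**Theorem 4.4.** *Fix $A\ge1$ and $0<\varepsilon\le1$. For every $A$-regular instance of the Legalization Problem that has an $\varepsilon$-legal placement, a legal placement of cost at most $(1+\varepsilon)\mathrm{OPT}_\varepsilon$ can be computed deterministically in time $\mathcal O(n\log^2(nL))$. Its maximum movement is at most a constant, depending on $A$ and $\varepsilon$, times the smallest maximum movement of an $\varepsilon$-legal placement.*

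## 5 Hardness for Smaller Weights

If the weights grow more slowly than the areas, many small cells together act as a wall for a large one. We use such walls to encode a planar packing problem, in the spirit of [5, 11].

**Theorem 5.1.** *Let $p\in\{1,2\}$, let $0\le\lambda<1$ be rational, and let $0\le c<1-\lambda$. Consider instances with square cells and weights $\omega_i=\omega_i'=\lceil(w_ih_i)^\lambda\rceil$ that have a $0.01$-legal placement. Unless P = NP, no polynomial-time algorithm always finds a legal placement of cost at most $n^c\,\mathrm{OPT}_{0.01}$.*

*Proof.* Independent Set is NP-hard in planar graphs of maximum degree $3$ [12]. Such a graph can be drawn in polynomial time on a grid of polynomial size, with edges as internally disjoint grid paths [25]. Map the drawing by $(a,b)\mapsto720(a+b,a-b)$. On every edge, divide the image of one unit segment into $9$ equal steps and the images of the others into $8$ equal steps.

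Each edge receives an even number of new vertices, and subdividing an edge twice raises the independence number by exactly one. It is thus NP-hard to decide whether the resulting graph $H$ has an independent set of a given size $k\le|V(H)|$. Adjacent vertices of $H$ differ by $80$ or by $90$ in both coordinates. Non-adjacent ones have distance at least $160$.

Center a closed square of side $100$, a *pocket*, at every vertex. We claim that a closed square $Z$ of side $96$ that is covered by the pockets lies in a single pocket. Let $V$ be a pocket containing the center of $Z$. If $Z\not\subseteq V$, then $Z$ contains a segment of length $48$ that runs alongside a side of $V$, just outside $V$. Only neighboring pockets can meet this segment, and they cover a length of at most $20$ at either end of that side. This is a contradiction.

Translate the pockets by an integer vector into $[0,N]^2$, where $N\ge2k$ is polynomially bounded. Scale by an integer $T$ and let $L:=NT$. The instance has two kinds of cells.

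- There are $k$ *macros* of side $98T$, with target $(0,0)$.
- There is a unit square with target $t$ for each $t\in2\mathbb Z^2$ at which its $0.01$-rectangle lies in the chip and avoids all pockets.

In total, $n\le N^2T^2$.

If $H$ has an independent set of size $k$, center the macros in its pockets and leave the unit squares at their targets. This placement is $0.01$-legal and costs at most $N^{\mathcal O(1)}T^{p+2\lambda}$.

Now suppose that there is no such set, and consider any legal placement. The *core* of a macro is the concentric closed square of side $96T$. If all cores were covered by pockets, the center of each macro would be within distance $2T$ of a vertex. Two macros at equal or adjacent vertices would have centers at distance at most $94T$ and would overlap. We would thus obtain an independent set of size $k$.

So some core contains a point outside all pockets. The corners of the pockets lie in $T\mathbb Z^2$, so this point lies in a square of side $T/2$ whose interior avoids them. That square lies inside the macro, at distance at least $T/2$ from its boundary. It contains $\Omega(T^2)$ unit squares at their targets, each of which has to move by at least $T/2$. The cost is therefore $\Omega(T^{p+2})$.

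Since $2c+2\lambda<2$, we can choose $T$ as a power of $N$ for which this exceeds $n^cN^{\mathcal O(1)}T^{p+2\lambda}$. Running the algorithm up to its time bound and checking its output would then decide whether $H$ has an independent set of size $k$. ∎

*Remark.* If the unit squares are fixed blockages, the second case admits no legal placement at all. Unless P = NP, Theorem 4.4 therefore does not extend to arbitrary blockages, whatever the weights are.

## 6 Conclusion

For blockage-free instances with bounded aspect ratios and area-proportional weights, rows, orderings and coordinates can be chosen together in near-linear time, within a factor of $1+\varepsilon$ of the optimum padded placement. The underlying reason is that the bin overflow, summed over all bin sizes, measures the cost of Legalization for cells of any size.

The result is theoretical. The constants in our analysis grow at least exponentially in $1/\varepsilon$, and we have not implemented the algorithm. The proof does not cover thin chips such as a single pair of rows, cells of unbounded aspect ratio, or weights that grow faster than the area.
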